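# MINIMAX RATES FOR ROBUST ESTIMATION OF REDUCED RANK COVARIANCES UNDER PAIRWISE DEPENDENCE CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:**

- Jelsema, Paul and McKean stated a consistency theorem for a robust binned covariance matrix, under a mixing condition on pairs of observations. We show that their statistic can miss the covariances between bins, and we replace it with a trimmed estimator based on $n$ vectors of observations matched across bins. Suppose that the model has large rank $r$, the trend is known, and a fraction $\epsilon$ of the vectors is corrupted. Under a moment condition and a variance condition implied by geometric pairwise mixing of the vectors, the minimax relative error has order
$$\frac r{\sqrt n}+\min\Big\{\epsilon^{1-1/j},\ \epsilon^{j/(j+1)}\,r\,n^{-1/(2j+2)}\Big\}\qquad\text{for } r^{2j}\le n\le r^{2j+2},$$
for each fixed integer $j\ge1$. One estimator attains all these rates. For fixed $\epsilon>0$ and $n=\lceil r^\gamma\rceil$ with $\gamma\ge2$, the order $\epsilon^{1-1/\lfloor\gamma/2\rfloor}$ is unavoidable even for pairwise independent Gaussian vectors.

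**Key-Words:**

- *fixed rank kriging; contaminated data; trimming; pairwise independence; minimax rate.*

## 1. INTRODUCTION

Fixed Rank Kriging, due to Cressie and Johannesson [6], makes spatial prediction feasible for large datasets by describing a field through $r$ basis functions and white noise. In its moment-based form the domain is cut into $M>r$ bins, and the parameters are recovered from the binned covariance matrix

$$\Sigma_M=\bar SV\bar S'+\nu^2I_M. \tag{1.1}$$

Here $\bar S$ is a known $M\times r$ matrix of rank $r$, $V$ is an arbitrary positive-definite matrix, and $\nu^2>0$. We write $\mathcal M$ for the set of all matrices (1.1).

Jelsema *et al.* [10] proposed an estimate $\hat\Sigma_M^{(\mathrm{rob})}$ built from median absolute deviations (MADs) of regression residuals. Their Theorem 3.1 asserts its consistency for fixed $M$, when the errors in each bin are stationary and the dependence between any *two* of them decays geometrically. The theorem gives no rate and does not quantify the effect of outliers. We ask how accurately $\Sigma_M$ can be estimated under a pairwise assumption of this kind, as a function of the sample size, the rank and the amount of contamination.

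For independent data the answer is well understood. Chen *et al.* [5] found the rate $\sqrt{r/n}+\epsilon$ for an $r$-dimensional Gaussian covariance under Huber contamination. Abdalla and Zhivotovskiy [1] and Oliveira and Rico [14] obtained optimal bounds for heavy tails and adversarial contamination. For dependent data, Lovas and Tukora [13] analyze median-of-means methods under strong mixing, and Xu *et al.* [16] treat autocovariances of heavy-tailed time series. Their assumptions concern the process as a whole. To our knowledge, the minimax rate for a contaminated covariance matrix has not been determined under assumptions on pairs alone.

We determine this rate, and it is quite unlike the independent one. Its form changes each time $n$ passes an even power of $r$. Even with Gaussian marginals, no polynomial sample size brings the effect of contamination down to order $\epsilon$.

Several of our tools are borrowed. The estimator adapts the trimmed quadratic forms of [14] to the model (1.1). Controlling outliers through higher empirical moments is familiar from Kothari *et al.* [11]. Distributions that match Gaussian moments along a hidden direction come from Diakonikolas *et al.* [8], where they limit restricted classes of algorithms on independent data; see also [7]. Our main work is a lower bound for *all* estimators. It requires hiding the direction under both competing covariances while keeping the marginals exactly Gaussian. To reach exact pairwise independence we use the sine transformation of Krivine [12] and a correction in the spirit of Alon *et al.* [2].

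Section 2 describes the estimation and fitting stages. Section 3 gives the assumptions and results, and Section 4 discusses their scope. The proofs of the theorems are in the Appendix.

## 2. ROBUST ESTIMATION AND FITTING

Each bin has $n$ observations, and those with index $i$ form a vector

$$Z_i=X_i\beta+e_i\in\mathbb R^M,\qquad E e_i=0,\qquad \operatorname{Cov}(e_i)=\Sigma_M .$$

The index may, for instance, label successive overpasses of a satellite. We observe vectors $\tilde Z_i$ that differ from $Z_i$ for at most $\epsilon n$ indices, where $\epsilon\in[0,1/2)$ is known. The altered indices and values may be random and may depend on the entire sample. Given any estimate $\hat\beta$, the residuals are $D_i=\tilde Z_i-X_i\hat\beta$.

### 2.1. Estimation stage

The $(m,m')$ entry of $\hat\Sigma_M^{(\mathrm{rob})}$, for $m\neq m'$, is one quarter of a difference of two squared MADs. The first is computed from all sums of a residual in bin $m$ and a residual in bin $m'$, and the second from all such differences. This construction has to be changed.

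**Proposition 2.1.** *Let the $e_i$ be independent $N(0,\Sigma_M)$ vectors, let $\epsilon=0$, and let the trend consist of one intercept per bin. Then every off-diagonal entry of $\hat\Sigma_M^{(\mathrm{rob})}$ tends to zero almost surely, whatever $\Sigma_M$ is.*

**Proof:** The MAD is invariant under shifts, so we may use errors in place of residuals. The empirical law of all sums is the convolution of the empirical laws of the two bins. Almost surely it converges weakly to $N(0,\Sigma_M(m,m)+\Sigma_M(m',m'))$. The empirical law of all differences has the same limit. The MAD is weakly continuous at a nondegenerate normal law, so the two MADs have the same limit. □

This example meets the assumptions of [10]. The limit in their theorem must therefore be read as a matrix of MAD functionals, which need not equal (1.1). The cause is that the statistic ignores which observations belong together. Without that information even a bivariate normal correlation cannot be estimated consistently (Bai and Hsing [4]).

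We therefore keep the vectors $D_i$ intact. Let $\mathcal P$ consist of the orthogonal projections onto lines in the column space of $\bar S$, together with $\Pi_\perp=I_M-\bar S(\bar S'\bar S)^{-1}\bar S'$. With $b=\lfloor\epsilon n\rfloor$, we estimate $\operatorname{tr}(\Pi\Sigma_M)$ by

$$T(\Pi)=\frac1n\min_{|J|=n-b}\ \sum_{i\in J}|\Pi D_i|^2,\qquad \Pi\in\mathcal P. \tag{2.1}$$

### 2.2. Fitting stage

For positive-definite matrices define the metrics

$$d(A,B)=\sup_{u\ne0}\Big|\log\frac{u'Au}{u'Bu}\Big|,\qquad \ell(A,B)=\min\{1,d(A,B)\}.$$

We use $\ell$ as the loss. It suits kriging, because $d$ controls the relative error in the variance of every linear combination. Members of $\mathcal M$ preserve the column space of $\bar S$ and act as scalars on its complement. Hence

$$d(A,B)=\sup_{\Pi\in\mathcal P}\Big|\log\frac{\operatorname{tr}(\Pi A)}{\operatorname{tr}(\Pi B)}\Big|,\qquad A,B\in\mathcal M. \tag{2.2}$$

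Our estimate $\hat\Sigma_M$ is a member of $\mathcal M$ that minimizes

$$\Delta(A)=\sup_{\Pi\in\mathcal P}\Big|\log\frac{T(\Pi)}{\operatorname{tr}(\Pi A)}\Big| \tag{2.3}$$

to within $1/n$. For measurability we take the first such member of a fixed dense sequence in $\mathcal M$; if $\Delta\equiv\infty$, every member qualifies. The fitted $V$ and $\nu^2$ are positive by construction.

## 3. ASYMPTOTIC PROPERTIES

Let $\alpha_{ik}$ be the supremum of $|\Pr(A\cap B)-\Pr(A)\Pr(B)|$ over $A\in\sigma(e_i)$ and $B\in\sigma(e_k)$. Applied to the vectors $e_i$, the mixing assumption of [10] reads

$$\alpha_{ik}\le K_0\,\rho^{|i-k|},\qquad 0\le\rho<1. \tag{3.1}$$

We use the following conditions, in which $\|\cdot\|_q$ is the $L^q$ norm.

1. The $e_i$ have a common law with mean zero and covariance $\Sigma_M\in\mathcal M$.

2. For some $\kappa\ge1$ and every real function $g$ with $g(e_1)\in L^4$,
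$$\operatorname{Var}\Big(\sum_{i=1}^n g(e_i)\Big)\le\kappa\, n\,\|g(e_1)\|_4^2 .$$

3. For an integer $k\ge1$ and some $L\ge1$, $\|u'e_1\|_{8k}\le L\|u'e_1\|_2$ for all $u$.

Condition 2 follows from (3.1). Indeed, Davydov's inequality gives $|\operatorname{cov}(g(e_i),g(e_k))|\le8\alpha_{ik}^{1/2}\|g(e_1)\|_4^2$ (see Doukhan [9]), so it is enough that $\sum_k\alpha_{ik}^{1/2}$ be bounded. Condition 3 allows skewed errors and polynomial tails.

In [10] the assumptions are made one bin at a time, whereas ours concern the vectors. Some joint assumption is necessary. To see this, toss one fair coin and then draw independent standardized bivariate normal vectors, with correlation $1/4$ or $3/4$ according to the outcome. Each bin holds an independent normal sample, and the correlation between bins is $1/2$. An estimator that is consistent for both components is inconsistent for this mixture.

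The fitted trend enters our bounds only through $\zeta\geq 0$, defined by

$$\zeta^2=\sup_{\Pi\in\mathcal P}\ \frac{\sum_i|\Pi X_i(\hat\beta-\beta)|^2}{n\operatorname{tr}(\Pi\Sigma_M)} .$$

In a fixed model with bounded covariates, the root-$n$ consistency of $\hat\beta$ assumed in [10] gives $\zeta=O_p(n^{-1/2})$.

Our first result restores consistency, with no stationarity or rate of mixing.

**Theorem 3.1.** *Suppose that Condition 1 holds, with $M$, $\bar S$ and the common law fixed. If $n^{-2}\sum_{i,k}\alpha_{ik}\to0$, $\epsilon\to0$ and $\zeta\to0$ in probability, then $\hat\Sigma_M\to\Sigma_M$ in probability.*

The next bound holds for every $n$, $r$ and $M$. We use the convention $0^0=1$.

**Theorem 3.2.** *Assume Conditions 1–3. Let $0<\delta<1$ and $s=\sqrt{\kappa/(n\delta)}$. With probability at least $1-\delta$,*

$$\ell(\hat\Sigma_M,\Sigma_M)\le17L^2\Big\{rs+\epsilon^{1-1/k}\big(1+rs^{1/k}\big)\Big\}+8\zeta . \tag{3.2}$$

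The estimator does not use $k$, $L$, $\kappa$ or $\delta$. Apart from the trend term, the bound does not depend on the number of bins.

To discuss optimality we take $\beta$ known. For a class $\mathcal C$ of laws of $(e_1,\dots,e_n)$, let $\mathcal R(\mathcal C,\epsilon)$ be the infimum of those $a$ for which some positive-definite estimator $\tilde\Sigma$ satisfies

$$\Pr\{\ell(\tilde\Sigma,\Sigma_M)>a\}\le1/5$$

for every law in $\mathcal C$ and every contamination of at most $\epsilon n$ vectors. Fix an integer $j\ge1$ and constants $\kappa\ge2$ and $L\ge\sqrt{8(j+1)}$. Let $\mathcal C_j$ be the class defined by Conditions 1–3 with $k=j+1$. Our main result is the following.

**Theorem 3.3.** *There are $c>0$ and $r_0$ depending only on $j$, and $C$ depending only on $(j,\kappa,L)$, with the following property. For all $r\ge r_0$, $M>r$, $\bar S$ of rank $r$, $0\le\epsilon<1/2$ and $r^{2j}\le n\le r^{2j+2}$,*

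$$c\,\psi\le\mathcal R(\mathcal C_j,\epsilon)\le C\psi,\qquad \psi=\frac r{\sqrt n}+\min\Big\{\epsilon^{1-1/j},\ \frac{\epsilon^{j/(j+1)}\,r}{n^{1/(2j+2)}}\Big\}. \tag{3.3}$$

*The upper bound is attained by $\hat\Sigma_M$. If $r\ge r_0$ and $n\le r^2$, then $\mathcal R(\mathcal C_j,0)\ge c$. Both lower bounds remain true when each $e_i$ is required to be Gaussian.*

One might suspect that the changes of regime appear only because Condition 2 is weaker than (3.1). For a fixed contamination level they persist under the strongest possible pairwise assumption. Let $\mathcal C_{\rm ind}$ be the class of laws under which the $e_i$ are exchangeable, pairwise independent and $N(0,\Sigma_M)$, with $\Sigma_M\in\mathcal M$. These laws belong to $\mathcal C_j$ and satisfy (3.1) with $\rho=0$.

**Theorem 3.4.** *Fix $\gamma\ge2$ and $0<\epsilon<1/2$. Put $j=\lfloor\gamma/2\rfloor$ and $n=\lceil r^\gamma\rceil$. For all sufficiently large $r$,*

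$$c\,\epsilon^{1-1/j}\le\mathcal R(\mathcal C_{\rm ind},\epsilon)\le\mathcal R(\mathcal C_j,\epsilon)\le C\epsilon^{1-1/j}, \tag{3.4}$$

*where $c>0$ depends only on $j$, and $C$ only on $(j,\kappa,L)$. If instead $0<\gamma<2$, then $\mathcal R(\mathcal C_{\rm ind},0)$ exceeds a positive absolute constant for all sufficiently large $r$.*

Thus the best error is of order $1$ for $\gamma<4$, of order $\epsilon^{1/2}$ for $4\le\gamma<6$, of order $\epsilon^{2/3}$ for $6\le\gamma<8$, and so on.

## 4. CONCLUSIONS AND DISCUSSION

Once observations are matched across bins, pairwise assumptions suffice for robust and consistent estimation of $\Sigma_M$. Their price in high rank is given by (3.3). Without outliers, $r^2$ vectors take the place of the $r$ needed under independence. With outliers, each improvement in the exponent of $\epsilon$ costs a further factor $r^2$.

The results have several limits.

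- They rely on replication. A single draw of the latent effect shared by all indices does not determine $V$.
- The complete rate (3.3) is proved for Condition 2. Under (3.1) itself the upper bound holds throughout, but we prove matching lower bounds only in the regimes of Theorem 3.4.
- For $j\ge2$ the lower bound uses badly conditioned matrices $V$. The model permits them, but a bound on the condition number might change the rate.
- We do not give a fast algorithm for minimizing (2.3).

## A. APPENDIX – Proofs of Theorems 3.1–3.4

Part 1 proves the upper bounds. Part 2 introduces Gaussian samples with hidden directions, and Part 3 constructs pairs of them that contamination can confuse. Part 4 makes such samples pairwise independent. Part 5 deduces the lower bounds. For matrices, $\|\cdot\|$ is the operator norm, and TV denotes total variation distance.

### Part 1 of the Proof: upper bounds

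For $\Pi\in\mathcal P$ put $a_i=|\Pi e_i|^2/\operatorname{tr}(\Pi\Sigma_M)$, so that $Ea_i=1$. Let

$$\bar a=\frac1n\sum_ia_i,\qquad a^*=\max_{|J|\le2b}\frac1n\sum_{i\in J}a_i,\qquad \Gamma=\sup_\Pi|\bar a-1|+\sup_\Pi a^*+\zeta .$$

Let $T^0$ be (2.1) computed with the true $\beta$. Some set of $n-b$ indices is uncontaminated, and every such set has at least $n-2b$ uncontaminated members. Hence

$$\bar a-a^*\le T^0(\Pi)/\operatorname{tr}(\Pi\Sigma_M)\le\bar a .$$

The triangle inequality, applied for each $J$, gives $|T(\Pi)^{1/2}-T^0(\Pi)^{1/2}|\le\zeta\operatorname{tr}(\Pi\Sigma_M)^{1/2}$. So $\{T(\Pi)/\operatorname{tr}(\Pi\Sigma_M)\}^{1/2}$ is within $\Gamma$ of $1$. If $\Gamma\le1/2$, then $\Delta(\Sigma_M)\le4\Gamma$, and (2.2) yields

$$\ell(\hat\Sigma_M,\Sigma_M)\le8\Gamma+1/n. \tag{A.1}$$

This inequality is trivial when $\Gamma>1/2$.

*Proof of Theorem 3.1.* Put $x_i=\Sigma_M^{-1/2}e_i$. For bounded $g$ we have $|\operatorname{cov}(g(e_i),g(e_k))|\le4\alpha_{ik}\|g\|_\infty^2$ (see [9]), so the average of the $g(e_i)$ converges to its mean in $L^2$. Truncation gives convergence in $L^1$ for integrable $g$. Therefore

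$$\sup_\Pi|\bar a-1|\le\Big\|\frac1n\sum_ix_ix_i'-I\Big\|\to0$$

in probability. Since $a_i\le|x_i|^2$, for every $\tau>0$ we have

$$E\sup_\Pi a^*\le2\epsilon\tau+E\big[|x_1|^2\,1\{|x_1|^2>\tau\}\big].$$

Let $n\to\infty$ and then $\tau\to\infty$, and apply (A.1). □

*Proof of Theorem 3.2.* Let the columns of $O$ be an orthonormal basis of the column space of $\bar S$, and now put $x_i=(O'\Sigma_MO)^{-1/2}O'e_i\in\mathbb R^r$. For a projection onto a line in that space, $a_i=(u'x_i)^2$ with $u$ a unit vector.

Let $l\in\{1,k\}$. By Hölder's inequality, each of the $r^{2l}$ entries of $x_1^{\otimes2l}$ has $L^4$ norm at most $L^{2l}$. Condition 2 gives

$$E\Big\|\frac1n\sum_ix_i^{\otimes2l}-Ex_1^{\otimes2l}\Big\|_F^2\le\frac{\kappa L^{4l}r^{2l}}n ,$$

and this Frobenius norm bounds $|n^{-1}\sum_ia_i^l-Ea_1^l|$ for every $u$. For $\Pi_\perp$, Minkowski's inequality gives $\|a_1\|_{4k}\le L^2$, so $n^{-1}\sum_ia_i^l$ has variance at most $\kappa L^{4l}/n$. Apply Markov's inequality at level $\delta/4$ to each of these four quantities. With probability at least $1-\delta$,

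$$\Big|\frac1n\sum_ia_i^l-Ea_1^l\Big|\le2L^{2l}r^ls\qquad\text{for all }\Pi\in\mathcal P,\ l\in\{1,k\}.$$

On this event $|\bar a-1|\le2L^2rs$. Since $Ea_1^k\le L^{2k}$, Hölder's inequality also gives

$$a^*\le(2\epsilon)^{1-1/k}\Big(\frac1n\sum_ia_i^k\Big)^{1/k}\le2L^2\epsilon^{1-1/k}(1+rs^{1/k}).$$

Now use (A.1) and $1/n\le L^2rs$. □

Take $\delta=1/5$ and $\zeta=0$. When $r^{2j}\le n\le r^{2j+2}$ we have $rn^{-1/(2j)}\le1\le rn^{-1/(2j+2)}$. The better of the choices $k=j$ and $k=j+1$ then gives the upper bound in (3.3). The upper bound in (3.4) follows when $\gamma>2$, since $r/\sqrt n\to0$, and it is trivial when $\gamma=2$.

### Part 2 of the Proof: Gaussian samples with hidden directions

Let $p=\lfloor r/2\rfloor$ be large, and let $\Phi$ be the standard Gaussian law of $x=(x_1,x_2)\in\mathbb R^p\times\mathbb R^p$. For a pair $v=(v_1,v_2)$ of unit vectors put

$$R_a=|x_a|,\qquad z_a=v_a'x_a,\qquad y_a=\sqrt p\,z_a/R_a,\qquad a=1,2 .$$

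Under $\Phi$, the vector $y=(y_1,y_2)$ is independent of $R=(R_1,R_2)$. Its law $\pi$ has density proportional to $\prod_a(1-y_a^2/p)_+^{(p-3)/2}$. Its even moments are at most the Gaussian ones, so $\int e^{|y|^2/4}d\pi\le2$. The vector $y$ also has law $\pi$ when $x$ is fixed and $v$ is uniform.

A *profile* is a function $f(R,y)\ge0$ with $\int f(R,\cdot)\,d\pi=1$ for every $R$. It has *order* $q$ if $f(R,\cdot)-1$ is orthogonal in $L^2(\pi)$ to all polynomials of degree less than $q$, for every $R$. Write $f_v(x)=f(R,y)$ and

$$H=\sup_R\int(f-1)^2d\pi,\qquad \Lambda=\sup_R\int(1+|y|)^q\,|f-1|\,d\pi .$$

Let $\mathbb M_f$ be the law of $n$ points obtained by drawing $v$ uniformly and then sampling independently from $f_v\Phi$. Since $E_vf_v(x)=1$, each point has law exactly $\Phi$. Each pair has density $1+K$ with respect to $\Phi^2$, where

$$K(x,\tilde x)=E_v\big[(f_v(x)-1)(f_v(\tilde x)-1)\big],\qquad \int K(x,\cdot)\,d\Phi=0 .$$

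Let $\lambda$ be the norm of the integral operator with kernel $K$ on $L^2(\Phi)$. Let $u_a$ be the cosine of the angle between $x_a$ and $\tilde x_a$.

**Lemma A.1.** *If $f$ has order $q\ge1$ and $H<\infty$, then*

$$\lambda\le C_q\Lambda^2p^{-q},\qquad |K(x,\tilde x)|\le H\min\big\{1,\ \max_a|u_a|+(p-1)^{-1/2}\big\}.$$

**Proof:** Let $P_k$ be the Gegenbauer polynomials of the unit sphere in $\mathbb R^p$, normalized by $P_k(1)=1$. Let $N_k$ be the dimension of the spherical harmonics of degree $k$. We use two standard facts (Atkinson and Han [3], Chapter 2). First, $N_kP_k$, evaluated at the inner product, is the kernel of the projection onto these harmonics. Second, $P_k(s)=E(s+\mathrm i\sqrt{1-s^2}\,W)^k$, where $W$ is a coordinate of a uniform unit vector in $\mathbb R^{p-1}$. The number raised to the power $k$ has modulus at most one, so

$$|P_k(s)|\le E(s^2+W^2)^{k'/2},\qquad 0\le k'\le k,\quad |s|\le1 . \tag{A.2}$$

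Put $a_{kl}(R)=\int P_k(y_1/\sqrt p)P_l(y_2/\sqrt p)(f-1)\,d\pi$. These coefficients vanish for $k+l<q$, and Parseval's identity gives $\sum N_kN_l\,a_{kl}(R)^2\le H$. By the projection property,

$$K(x,\tilde x)=\sum_{k+l\ge q}a_{kl}(R)\,a_{kl}(\tilde R)\,N_kP_k(u_1)\,N_lP_l(u_2).$$

The pointwise bound follows from the Cauchy–Schwarz inequality and (A.2) with $k'\in\{0,1\}$.

The summands act on mutually orthogonal subspaces, so $\lambda=\sup_{k,l}E\,a_{kl}(R)^2$. For $k+l\ge q$, choose $k'\le k$ and $l'\le l$ with $k'+l'=q$. Then (A.2) bounds $|P_k(y_1/\sqrt p)P_l(y_2/\sqrt p)|$ by $C_qp^{-q/2}(1+|y|)^q$. Hence $|a_{kl}(R)|\le C_q\Lambda p^{-q/2}$. □

### Part 3 of the Proof: two laws that contamination can confuse

For a $p\times p$ matrix $U$, let $\operatorname{Sh}(U)$ be the shear $(x_1,x_2)\mapsto(x_1,x_2+Ux_1)$. We write $A_*\mathsf P$ for the image of a measure $\mathsf P$ under $A$. Constants in this part depend only on $j$.

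**Lemma A.2.** *Let $j\ge0$ be an integer. There are $c_j,C>0$ such that the following holds for large $p$. Suppose that $6\le t^2\le p/4$ and $0<\theta\le c_j$, and if $j\ge2$ also that $\theta t^{2j-2}\le c_j$. Then there are profiles $f^0,f^1$ of order $2j+2$ and invertible matrices $A_v$ such that:*

*(a) both profiles have $\Lambda\le C\theta t^{2j}$, and $H$ is bounded in terms of $j$ and $t$ only;*

*(b) $d(A_vA_v',I)\ge\theta/2$;*

*(c) $f^0=1$ if $j\le1$, and $A_v=\operatorname{Sh}(\theta v_2v_1')$ if $j\ge2$;*

*(d) if $j\ge1$, then $\mathrm{TV}\big((A_v)_*(f^0_v\Phi),\,f^1_v\Phi\big)\le C\theta/t^2+4e^{-p/16}$. If $j=0$, the distance between the $n$-fold products of these laws is at most $C\sqrt n\,\theta^2/p+4ne^{-p/16}$.*

**Proof:** Call $R$ *regular* if $p/2\le R_a^2\le2p$ for both $a$. By the chi-square tail bounds, irregular radii have probability at most $4e^{-p/16}$. We always put $f^1=1$ at irregular radii. The density of $\pi$ on $[-t,t]^2$ is bounded below in terms of $t$ alone. This fact and the pointwise bounds below give the assertion about $H$ in each case.

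*Case $j=0$.* Define

$$\phi(s)=-\log\int e^{-\theta sy_1^2/(2p)}d\pi,\qquad g(R,y)=\exp\Big\{\phi(R_1^2)-\frac{\theta R_1^2y_1^2}{2p}\Big\}.$$

Then $g$ is a profile, and it has order $2$ by symmetry. Tilting by a decreasing function of $y_1^2$ reduces the moments of $y_1^2$. The tilted second and fourth moments of $y_1$ are therefore at most $1$ and $3$. Differentiation gives, for $s\ge0$,

$$0\le\phi'(s)\le\frac\theta{2p},\qquad 0\le-\phi''(s)\le\frac{3\theta^2}{4p^2}. \tag{A.3}$$

Let $A_v$ be block diagonal, with blocks $\{(1-2\phi'(p))I_p+\theta v_1v_1'\}^{-1/2}$ and $I_p$. Then $d(A_vA_v',I)\ge\log(1+\theta-\theta/p)\ge\theta/2$.

The density of $g_v\Phi$ with respect to $N(0,A_vA_v')$ is proportional to $e^{-\varrho}$, where, by (A.3),

$$0\le\varrho=\phi(p)+\phi'(p)(R_1^2-p)-\phi(R_1^2)\le\frac{3\theta^2}{8p^2}(R_1^2-p)^2 .$$

Under this normal law, $R_1^2$ has mean $p+O(1)$ and fourth central moment $O(p^2)$. Hence $E\varrho^2\le C\theta^4/p^2$, and

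$$\chi^2\big(g_v\Phi\,\|\,N(0,A_vA_v')\big)\le\frac{E\varrho^2}{(1-E\varrho)^2}\le\frac{C\theta^4}{p^2}. \tag{A.4}$$

Take $f^1=g$ at regular radii. There $\log g\in[-\theta y_1^2,\theta]$, so $|g-1|\le C\theta(1+y_1^2)$, which proves (a). The Kullback–Leibler divergence is at most $\chi^2$ and is additive over products. Pinsker's inequality now proves (d).

*Case $j=1$.* Keep $g$ and $A_v$. We have $\int y_1^2g\,d\pi=2p\,\phi'(R_1^2)/\theta$. By (A.3), the deficit $\delta_R=1-\int y_1^2g\,d\pi$ lies in $[0,3\theta]$ at regular radii. Let $l(y_1)$ be the density with respect to $\pi$ that makes $y_1$ uniform on $[-t,t]$. At regular radii put

$$f^1=(1-\mu_R)g+\mu_Rl,\qquad \mu_R=\frac{\delta_R}{t^2/3-1+\delta_R}\le\frac{18\theta}{t^2}.$$

This profile is even in $y_1$, does not depend on $y_2$, and gives $y_1$ second moment one. So it has order $4$. Also $\Lambda\le C(\theta+t^4\sup_R\mu_R)\le C\theta t^2$. By (A.4), the distance in (d) is at most $18\theta/t^2+C\theta^2/p+4e^{-p/16}$. This suffices because $t^2\le p$.

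*Case $j\ge2$.* Now let $l$ be the density with respect to $\pi$ of the uniform law on $[-t,t]^2$. Put $\mu=C_*\theta/t^2$, with $C_*$ to be chosen. For a multi-index $m$ write $y^m=y_1^{m_1}y_2^{m_2}$.

Let $h$ be the product of $\chi(y)=(1-y_1^2)_+^3(1-y_2^2)_+^3$ with the polynomial of degree at most $2j+1$ determined by

$$\int y^mh\,d\pi=-\mu\int y^ml\,d\pi,\qquad |m|\le2j+1 .$$

The matrix $\big(\int y^{m+m'}\chi\,d\pi\big)$ converges to a positive-definite matrix as $p\to\infty$, so its inverse is bounded. The right sides vanish unless $m_1$ and $m_2$ are even, and their absolute values are at most $\mu t^{2j}$. By uniqueness $h$ is even in each coordinate, and

$$\|h\|_{C^2}\le C\mu t^{2j}=CC_*\theta t^{2j-2}.$$

After $C_*$ is fixed, we shall take $c_j\le1/8$ so small that $\|h\|_{C^2}\le1/2$. Then $f^0=1+h+\mu l$ is a profile of order $2j+2$.

For $|\vartheta|\le1/8$, the image of $(1+h)\Phi$ under $\operatorname{Sh}(\vartheta v_2v_1')$ has $\Phi$-density

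$$F_\vartheta(R,y)=e^{\vartheta z_1z_2-\vartheta^2z_1^2/2}\Big\{1+h\Big(y_1,\ \frac{\sqrt p\,(z_2-\vartheta z_1)}{(R_2^2-2\vartheta z_1z_2+\vartheta^2z_1^2)^{1/2}}\Big)\Big\}.$$

Fix a regular $R$, so that $|z_a|\le\sqrt2|y_a|$. The expression in braces equals one unless $|y_1|\le1$. When $|y_1|\le1$, the denominator $|x_2-\vartheta z_1v_2|$ is at least $\sqrt p/2$. On the region $|\xi|\ge\sqrt p/2$, the map $\xi\mapsto\sqrt p\,v_2'\xi/|\xi|$ has bounded first and second derivatives. Therefore, with an absolute constant,

$$|F_\vartheta|+|\partial_\vartheta F_\vartheta|+|\partial_\vartheta^2F_\vartheta|\le C(1+|y|)^4e^{|y|^2/8}. \tag{A.5}$$

Consider the moment errors $\delta_m=\int y^m(F_0-F_\theta)\,d\pi$. They have three properties.

- By (A.5), $|\delta_m|\le C\theta$ for $|m|\le2j+1$.
- Since $F_\vartheta$ is invariant under $y\mapsto-y$, we have $\delta_m=0$ for odd $|m|$.
- Since $F_\vartheta$ is invariant under $(y_1,\vartheta)\mapsto(-y_1,-\vartheta)$, its integral is even in $\vartheta$. Hence $|\delta_0|\le C\theta^2$.

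Let $Q_R$ be the polynomial of degree at most $2j+1$ with

$$\mu\int y^mQ_R(y/t)\,l\,d\pi=\delta_m,\qquad |m|\le2j+1 .$$

After rescaling to $[-1,1]^2$, this is a fixed nonsingular linear system with right sides $\delta_m/(\mu t^{|m|})$. Because $j\ge2$, we have $\theta t^2\le1$, and so

$$\sup_{[-1,1]^2}|Q_R|\le\frac{C(\theta^2+\theta/t^2)}\mu\le\frac{2C}{C_*}.$$

Here $C$ does not depend on $C_*$, since only $\|h\|_{C^2}\le1/2$ was used. Choose $C_*=2C$, and at regular radii put

$$f^1=F_\theta+\mu\{1+Q_R(y/t)\}\,l .$$

This function is nonnegative and has the same moments as $f^0$ up to degree $2j+1$. It is thus a profile of order $2j+2$. By (A.5), both profiles have $\Lambda\le C(\mu t^{2j}+\theta+\mu t^{2j+2})\le C\theta t^{2j}$.

Both laws in (d) dominate the restriction of $F_\theta\Phi$ to regular radii. That restriction has mass at least $1-2\mu-4e^{-p/16}$, which proves (d). Finally, the unit vector $u=(v_1,v_2)/\sqrt2$ has $|A_v'u|^2\ge1+\theta$, which proves (b). □

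### Part 4 of the Proof: exact pairwise independence

**Lemma A.3.** *Fix an integer $q\ge1$ and numbers $0<\gamma<q$ and $H_0$. For all large $p$, all $2\le n\le p^\gamma$ and every profile $f$ of order $q$ with $H\le H_0$, there is an exchangeable, pairwise independent law with marginals $\Phi$ within total variation $1/10$ of $\mathbb M_f$.*

**Proof:** We cancel the dependence in $\mathbb M_f$ by mixing in a rare component with the opposite dependence. In this proof, subscripts on $x$ label sample points. Call a quantity *negligible* if it is $O(p^{-A})$ for every $A$, uniformly in $n$, $f$ and any fixed points.

We use the matrix Chernoff inequality (Tropp [15]). If $Y_k$ are independent positive semidefinite $N\times N$ matrices with $\|Y_k\|\le a$ and $\|\sum EY_k\|\le\sigma$, then

$$\Pr\Big(\Big\|\sum Y_k\Big\|\ge u\Big)\le N(e\sigma/u)^{u/a},\qquad u\ge e\sigma . \tag{A.6}$$

Let $\mathcal N$ be the set of pairs $(x,\tilde x)$ with $\max_a|u_a|>p^{-1/4}$. Each section of $\mathcal N$ has $\Phi$-measure at most $4e^{-\sqrt p/2}$. Put $\omega=p^{-c}$, where $0<c<\min\{1/8,(q-\gamma)/4\}$. Since $\Lambda\le C_q\sqrt{H_0}$, Lemma A.1 gives, for large $p$,

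$$2n\lambda\le\omega^4,\qquad |K|\le\omega^2\ \text{ outside }\mathcal N .$$

The map $\mathcal T\varphi(x)=E_v[(f_v(x)-1)\varphi(v)]$ has squared norm $\lambda$, because $\mathcal T\mathcal T^*$ has kernel $K$. Taking $\varphi(v)=\sum_ia_i(f_v(x_i)-1)$ gives

$$\int\Big(\sum_ia_iK(x_i,\cdot)\Big)^2d\Phi\le\lambda\sum_{i,k}a_ia_kK(x_i,x_k). \tag{A.7}$$

*Step 1: a kernel matrix.* Take at most $2n$ independent points $\xi_i$ with law $\Phi$. Let $G=(K(\xi_i,\xi_k))$, and let $G^\circ$ be $G$ with its diagonal set to zero.

Fix $x$. After deleting the terms with $(x,\xi_i)\in\mathcal N$, the sum $\sum_iK(x,\xi_i)^2$ has terms at most $\omega^4$. By (A.7) its mean is at most $H_0\omega^4$. The scalar case of (A.6) shows that, except with negligible probability,

$$\sum_iK(x,\xi_i)^2\le\omega^3 . \tag{A.8}$$

Let $I$ and $J$ be disjoint index sets, and let $g_k$, $k\in J$, be the columns of $G_{IJ}$. Condition on the points indexed by $I$, and suppose that $\|G_{II}\|\le H_0+1$. By (A.7), the matrices $Y_k=g_kg_k'1\{|g_k|^2\le\omega^3\}$ satisfy $\|\sum EY_k\|\le(H_0+1)\omega^4$. Apply (A.6) with $u=\omega^2$, and remove the truncation using (A.8). It follows that the event

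$$\big\{\|G_{II}\|\le H_0+1,\ \|G_{IJ}\|>\omega\big\}$$

has negligible probability.

Split the indices repeatedly into halves, and exclude this event for each of the fewer than $2n$ splits. At every split,

$$\|G^\circ_{I\cup J,I\cup J}\|\le\max\{\|G^\circ_{II}\|,\|G^\circ_{JJ}\|\}+\|G_{IJ}\|,\qquad \|G_{II}\|\le H_0+\|G_{II}^\circ\| .$$

Induction from the singletons gives $\|G^\circ\|\le\omega\lceil\log_22n\rceil\le1$.

Now let two of the points be fixed at a pair outside $\mathcal N$. By (A.8), their rows and columns add at most $2\omega^{3/2}+\omega^2$ to the norm. Thus, also conditionally on such a pair, $\|G^\circ\|\le1/192$ except with negligible probability.

*Step 2: the opposite dependence.* Label $2n$ independent points as $\xi_i^a$, with $i\le n$ and $a=\pm1$. If $\|G^\circ\|>1/192$, put $\Theta=0$. Otherwise let $\Theta$ have zero diagonal and entries

$$\Theta_{ik}=-24\sum_{a,a'=\pm1}aa'K(\xi_i^a,\xi_k^{a'}),\qquad i\ne k .$$

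Forming these signed sums at most doubles the norm of $G^\circ$, and so does deleting the diagonal. Hence $\|\Theta\|\le96/192=1/2$.

The operator norm is submultiplicative for entrywise products. The entrywise sine of $\frac\pi2\Theta$, with $\pi$ here the usual constant, therefore has norm at most $\sinh(\pi/4)<1$. Adding $I_n$ to it gives a correlation matrix. Let $\sigma_1,\dots,\sigma_n$ be the signs of a centered Gaussian vector with this correlation. By the arcsine formula, $E(\sigma_i\mid\xi)=0$ and $E(\sigma_i\sigma_k\mid\xi)=\Theta_{ik}$ for $i\ne k$.

Let $\mathbb W$ be the law of $(\xi_i^{\sigma_i})_{i\le n}$. It is exchangeable and has marginals $\Phi$. Its pair density is

$$1+\frac14\sum_{a,a'}aa'\,E\big(\Theta_{12}\mid\xi_1^a=x,\ \xi_2^{a'}=\tilde x\big),$$

which never exceeds $3/2$. Without the truncation of $\Theta$, this expression would equal $1-24K(x,\tilde x)$, since $K$ integrates to zero in each argument. By Step 1 and $|K|\le H_0$, it differs negligibly from $1-24K$ outside $\mathcal N$.

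*Step 3: removing the remaining error.* Let $\mathcal F$ be the event that no two of the $n$ points form a pair in $\mathcal N$. Then $\mathbb M_f(\mathcal F^c\mid x_1)$ is negligible. For pairs containing $x_1$, this follows from $1+K\le1+H_0$. For any other pair, the probability of $\mathcal N$ given $v$ does not depend on $v$, by rotation invariance. It therefore equals $\int_{\mathcal N}(1+K)\,d\Phi^2$, which is negligible.

Put $\mathbb Q=\frac{24}{25}1_{\mathcal F}\mathbb M_f+\frac1{25}\mathbb W$, and write its pair density as $1-g$. Outside $\mathcal N$, Step 2 bounds this density by $1$ plus a negligible term. On $\mathcal N$ it is at most $3/50$. Let $g_1(x)=\int g(x,\cdot)\,d\Phi$ and $g_0=\int g_1\,d\Phi$, and note that $g_1(x_1)=\frac{24}{25}\mathbb M_f(\mathcal F^c\mid x_1)$. For some negligible $\delta$ we thus have $g\ge-\delta$ and $0\le g_1\le\delta$. Define

$$\Psi=\frac1{25}+\frac{24}{25}\Big\{\sum_{i<k}g(x_i,x_k)-(n-2)\sum_ig_1(x_i)+\binom{n-1}2g_0\Big\}.$$

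Then $\Psi\ge1/25-2n^2\delta\ge0$ for large $p$. Integrating the braces over $x_3,\dots,x_n$ leaves exactly $g(x_1,x_2)$, because

$$\binom{n-2}2-(n-2)^2+\binom{n-1}2=0 .$$

So the exchangeable nonnegative measure $\frac{24}{25}\mathbb Q+\Psi\Phi^n$ has pair density one. It dominates $(24/25)^2\,1_{\mathcal F}\mathbb M_f$, whose mass exceeds $0.9$ for large $p$. □

### Part 5 of the Proof: lower bounds

*The reduction.* Take the objects of Lemma A.2 and draw $v$ uniformly. Given $v$, couple two samples $x^a=(x_i^a)_{i\le n}$, $a=0,1$, with laws $(f_v^a\Phi)^n$. Suppose that the parameters and the coupling satisfy the following two requirements.

(i) Both profiles have $n\lambda\le1$.

(ii) With probability at least $0.9$, $x_i^1=A_vx_i^0$ for all but at most $\epsilon n$ indices.

We claim that then $\mathcal R\ge\theta/8$ for the class of laws with Gaussian marginals satisfying Conditions 1 and 2 with $\kappa=2$. Such laws also satisfy Condition 3 with $L=\sqrt{8k}$.

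We first construct random invertible matrices $B^0,B^1$ such that $B^a$ is independent of $x^a$ for each $a$, and

$$\Pr(B^0=B^1A_v)\ge0.9 . \tag{A.9}$$

When $f^0=1$, take $B^0=A_v$ and $B^1=I$; in this case $x^0$ is independent of $v$. In the shear case take $B^a=\operatorname{Sh}(U^a)$, where, given $(v,x^0,x^1)$, each $U^a$ is uniform on $[-N,N]^{p\times p}$. For $N$ large enough, the two can be coupled so that $U^0=U^1+\theta v_2v_1'$ with probability at least $0.9$. Shears compose by addition, so (A.9) holds. Each $U^a$ is independent of $(v,x^0,x^1)$, since its conditional law is fixed.

If $r$ is odd, append to $x_i^0$ and $x_i^1$ a common standard normal coordinate, independent of everything else, and let all matrices fix that coordinate. With further independent vectors $w_i\sim N(0,I_M)$, put

$$e_i^a=\sqrt\varsigma\,\bar SB^ax_i^a+w_i,\qquad \Sigma^a=\varsigma\,\bar SB^a(B^a)'\bar S'+I_M\in\mathcal M .$$

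Given $B^a$, each $e_i^a$ is $N(0,\Sigma^a)$. Averaging a function $g$ over the independent noise shows that, given $B^a$,

$$\operatorname{cov}\big(g(e_i^a),g(e_k^a)\big)\le\lambda\|g(e_1^a)\|_2^2,\qquad i\ne k .$$

By (i), Condition 2 holds with $\kappa=2$.

On the event in (A.9) we have $d(B^0(B^0)',B^1(B^1)')=d(A_vA_v',I)\ge\theta/2$. The $B^a$ range over a compact set of invertible matrices, and $\bar S$ has rank $r$. A large enough constant $\varsigma$ therefore gives $\ell(\Sigma^0,\Sigma^1)\ge\theta/4$ on this event.

Let $\mathcal E$ be the intersection of the events in (ii) and (A.9). Its probability is at least $0.8$, and we use only that it is at least $0.6$. In experiment 0, leave the errors $e^0$ uncontaminated. In experiment 1, replace $e^1$ by $e^0$ when $\mathcal E$ occurs, which alters at most $\epsilon n$ vectors.

On $\mathcal E$ an estimator sees the same data in both experiments, so one of its two losses is at least $\theta/8$. For some $a$, its loss in experiment $a$ is thus at least $\theta/8$ with probability at least $0.3$. Conditioning on a suitable value of $B^a$ gives an admissible law and contamination for which this probability exceeds $1/5$. The claim follows.

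*Proof of Theorem 3.3.* Let $n\le r^{2j+2}$, and let $c>0$ be small, depending on $j$.

First use Lemma A.2 with index $0$, $t^2=6$ and $\theta=c\min\{1,r/\sqrt n\}$. Lemma A.1 gives $n\lambda\le Cn\theta^2/p^2\le1$. The distance between the product laws is at most $Cc^2+4ne^{-p/16}\le0.1$ for large $r$. A maximal coupling gives (ii) with no exceptional indices. Hence, even without contamination,

$$\mathcal R\ge\frac c8\min\{1,r/\sqrt n\}. \tag{A.10}$$

Now let $r^{2j}\le n\le r^{2j+2}$. If $n\epsilon^2\le1$, the second term of $\psi$ is at most $r/\sqrt n$, and (A.10) suffices. Otherwise put

$$\tau=\min\big\{\epsilon^{-1/j},\ r(n\epsilon^2)^{-1/(2j+2)}\big\},\qquad t^2=\max\{6,\tau/12\},\qquad \theta=c\,\epsilon\tau .$$

The second term of $\psi$ equals $\epsilon\tau$. We have $1\le\tau\le r$, so $\tau/12\le t^2\le6\tau$ and $t^2\le p/4$. Also $\theta t^{2j-2}\le Cc\,\epsilon\tau^j\le Cc$. Thus Lemma A.2 applies with index $j$. By Lemma A.1,

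$$n\lambda\le Cn\theta^2t^{4j}p^{-(2j+2)}\le Cc^2\,n\epsilon^2(\tau/r)^{2j+2}\le Cc^2\le1 ,$$

which is (i).

The distance in Lemma A.2(d) is at most $Cc\epsilon+4e^{-p/16}$. Since $\epsilon\ge n^{-1/2}\ge r^{-j-1}$, this is at most $\epsilon/10$ for $r\ge r_0(j)$. Given $v$, couple the points maximally and independently over $i$. The expected number of exceptional indices is at most $\epsilon n/10$, and Markov's inequality gives (ii). Hence $\mathcal R\ge c\,\epsilon\tau/8$. Together with (A.10) and Part 1, this proves the theorem. □

*Proof of Theorem 3.4.* Let $\gamma\ge2$. Since $\gamma<2j+2$ and $\epsilon$ is fixed, for large $r$ we have $n\epsilon^2>1$ and $\tau=\epsilon^{-1/j}$. Thus $t$ and $\theta=c\,\epsilon^{1-1/j}$ do not depend on $r$, and both profiles have bounded $H$. Lemma A.3 applies with $q=2j+2$ and any exponent strictly between $\gamma$ and $q$.

Using fresh randomness, couple each $x^a$ to an exchangeable, pairwise independent sample with marginals $\Phi$ that equals $x^a$ with probability at least $0.9$. The new sample is still independent of $B^a$. Use it in place of $x^a$ when defining $e^a$. Given $B^a$, the law of $e^a$ now belongs to $\mathcal C_{\rm ind}$.

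Intersect $\mathcal E$ with the two events on which these couplings succeed. The intersection has probability at least $0.6$, so the reduction gives $\mathcal R(\mathcal C_{\rm ind},\epsilon)\ge\theta/8$. With Part 1, this proves (3.4).

For $0<\gamma<2$, apply the same argument to the construction used for (A.10), with $q=2$, $\theta=c$ and $\epsilon=0$. □
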